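# Demand Estimation without Offer Set Data

Claude

*Autonomous unpublished manuscript*

Choice models are fitted to choices paired with the sets from which they were made, and those sets are often misrecorded or missing. Consider-then-choose (CTC) models have been found empirically to tolerate such errors better than logit models. Yet a single transaction does not distinguish a product that was out of stock from one that was overlooked. We ask whether offer set data can be dispensed with altogether. Suppose that the firm observes only the choices, no-purchases included, of groups of $m$ customers who choose independently from the same unobserved set. How large must $m$ be to recover demand?

For the Markov chain model, which contains the logit and independent consideration set models, the answer is three. If every offered product has positive demand, triples of customers identify exactly the same choice probabilities as perfect offer set records. This holds for any number $n$ of products and any distribution of offer sets, and it fails for pairs. Under a rank condition, a linear programming estimator attains the parametric rate uniformly over all offer sets. For generic mixtures of $K$ independent consideration set models with a common unknown ranking, $2K+1$ customers suffice, provided that $n\ge 2K-1$ and every set missing at most three products occurs. In contrast, when all offer sets occur, every two-class logit model with distinct attraction ratios is unidentified for $m\le n/6$. For unrestricted CTC models with positive demand, the worst-case requirement is exactly $n+1$ customers.

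*Key words:* choice-based demand, consideration sets, unobserved availability, identification, Markov chain choice model.

## 1. Introduction

Assortment, pricing and inventory decisions increasingly rest on discrete choice models. Common examples are the multinomial logit (MNL), the latent class logit (LC-MNL), the Markov chain model, and consider-then-choose (CTC) models. The standard methods for fitting them need each observed choice to come with its offer set.

The choices are recorded reliably, but the offer sets are not. Inventory records often disagree with the shelf (DeHoratius and Raman 2008), and many scanner data sets say nothing about availability. The customary repair declares a product offered in a store-week if it sold at least once. This is inconsistent when each store-week has a bounded number of customers. With $m$ customers and one product, bought with probability $\theta$ when offered, the resulting estimate converges to $\theta/(1-(1-\theta)^m)$.

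Jagabathula, Mitrofanov and Vulcano (2024) asked whether CTC models have any advantage over classic models when only transactions are observed. They found that CTC models predict better when offer set errors differ between the training and test data. They attributed this to one-directional cannibalization: under a common ranking, the demand for a product does not depend on the products ranked below it. Their evidence is empirical, and their identification results take the offer sets as known.

There is a basic obstacle to going further. A CTC model subject to random stock-outs is again a CTC model. A fit to individual transactions therefore absorbs the stock-outs of the training period into the consideration probabilities.

We overcome this obstacle by using the time and place of each transaction. A stock-out is shared by everyone who visits the store at that time, whereas inattention is not. We show that for several important models a fixed number of customers facing the same shelf replaces offer set data, even though any of $2^n$ sets may have been on that shelf. We also prove an advantage of CTC models over the logit benchmark. Generic finite mixtures with a common ranking have this property, and generic two-class logit models do not.

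### 1.1. Summary of results

A *market* is a place and period in which the offer set is fixed. We observe $m$ independent choices per market, and the choice model is the same in all markets. Unless stated otherwise, customers are anonymous, no-purchases are observed, and every offered product has positive demand.

- **Three customers replace offer set data under the Markov chain model.** For every distribution of offer sets, the Markov chain models consistent with triples of choices are exactly those consistent with perfectly recorded offer sets. Two customers are not enough (Proposition 1). If no-purchases are unobserved, four purchases suffice for the purchase shares (Proposition 2).

- **A separation between CTC and logit mixtures.** A generic $K$-class consideration set model with a common ranking and $n\ge 2K-1$ is identified from $2K+1$ customers, if all sets missing at most three products occur (Proposition 3). A generic two-class LC-MNL model needs more than $n/6$ customers if all offer sets occur (Proposition 4). With two classes and all offer sets occurring, the comparison is thus five customers against a number linear in $n$.

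- **The exact requirement without structure.** In the worst case, $n+1$ customers are necessary and sufficient for the general CTC class (Proposition 5).

- **The value of side information.** With purchase histories, three customers suffice for finite mixtures of Markov chain models whose classes have distinct average shares (Proposition 6). Suppose instead that all sets appear in the firm's records and that unrecorded stock-outs are independent of the record. Then two customers suffice for almost every choice model, provided that with positive probability nothing is out of stock (Proposition 7).

- **Estimation.** For the Markov chain model we give a linear programming estimator. Under a rank condition, its error from $T$ markets is $O(T^{-1/2})$ on all offer sets simultaneously (Proposition 8).

Section 2 reviews related work. Section 3 presents the model and the identification results, and Section 4 the estimator. Section 5 concludes. Proofs not given in the text are in the appendix.

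## 2. Literature review

Our CTC classes are those of Jagabathula et al. (2024), who build on Manzini and Mariotti (2014) and Gallego and Li (2017). The Markov chain model is due to Blanchet et al. (2016). Gupta and Hsu (2020) study its identification and Şimşek and Topaloglu (2018) its estimation, both with observed offer sets. Our equation (2) rearranges the balance equations of Feldman and Topaloglu (2017).

Anupindi et al. (1998), Musalem et al. (2010) and Conlon and Mortimer (2013) estimate demand under stock-outs using partial information on inventory or availability. Barseghyan et al. (2021) assume little about choice sets and obtain partial identification. For the MNL model, unobserved choice sets can be conditioned away by the independence of irrelevant alternatives (McFadden 1978, Crawford et al. 2021; see also Guevara 2026). Identification in the MNL case of Proposition 1 is therefore known. That argument does not extend to the other models studied here.

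The closest work is Aguiar and Kashaev (2021), who identify choice probabilities nonparametrically from repeated choices out of one latent set. With $Y$ alternatives, they show that three choices suffice under a linear independence condition that allows at most $Y$ distinct sets. With no restriction on the sets, they show that $2Y+1$ choices suffice. They also allow choice probabilities to vary across occasions, which we do not. For general mixtures with $L$ components, the sharp worst-case group size is $2L-1$ (Vandermeulen and Scott 2019).

These results recover the whole mixture. We eliminate the distribution of offer sets without recovering it, which permits exponentially many sets with a constant group size. Our tool is a low-degree polynomial that vanishes on all mixture components, an idea used in subspace clustering by Vidal et al. (2005). One step of the proof of Proposition 3 is the simultaneous diagonalization of Leurgans et al. (1993).

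## 3. Model specification and technical results

### 3.1. Model description

The products are $N=\{1,\dots,n\}$, and $0$ is the no-purchase option. We write $S^+=S\cup\{0\}$ and $[j]=\{1,\dots,j\}$, and $e_k$ denotes a unit vector. A *choice model* $P$ assigns to each $S\subseteq N$ a probability vector $P(S)=(P_k(S))_{k\in N^+}$ supported on $S^+$. It is *positive* if $P_j(S)>0$ whenever $j\in S$.

In each market an unobserved set $S$ is drawn from an unknown distribution $\pi$. Then $m$ customers choose independently from $P(S)$. Their choices have the law

$$\sum_{S\subseteq N}\pi(S)\,P(S)^{\otimes m}.$$

Two pairs $(P,\pi)$ and $(P',\pi')$ are *$m$-equivalent* if these laws coincide. Equivalently, $\mathbb E_\pi f(P(S))=\mathbb E_{\pi'}f(P'(S))$ for every polynomial $f(y)$ of degree at most $m$. We use the following immediate consequence throughout.

**Lemma 1.** *Let $(P,\pi)$ and $(P',\pi')$ be $m$-equivalent. Let $f$ have degree at most $m$, with $f(P'(S))=0$ and $f(P(S))\ge0$ for all $S$. Then $f(P(S))=0$ whenever $\pi(S)>0$.*

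Under a CTC model, a customer draws a ranking and a consideration set $C$. She buys the best product in $C\cap S$, or nothing if that set is empty. The *general consideration set* (GCS) model has a single ranking and an arbitrary distribution of $C$. In the *$K$-class GCS model*, a customer belongs to class $h$ with probability $\gamma_h$ and then considers each product $j$ independently with probability $\theta_{hj}$. Put $q_{hj}=1-\theta_{hj}$. Under the ranking $1\succ\dots\succ n$,

$$P_j(S)=\sum_{h=1}^K\gamma_h\,\theta_{hj}\prod_{i\in S\cap[j-1]}q_{hi},\qquad j\in S.\tag{1}$$

The case $K=1$ is the *independent consideration set* (ICS) model.

Under a *Markov chain model*, the customer follows a Markov chain on $N^+$ and chooses the first state in $S^+$ that she visits. State $0$ is absorbing and can be reached from every product. This class contains the MNL model (Blanchet et al. 2016). It also contains the ICS model, for which the chain visits the considered products in ranking order.

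### 3.2. Identification of the Markov chain model

Let the chain run until it reaches $0$. Let $\alpha_j$ be the probability that it visits $j$, and let $H_{jk}$ be the same probability when it starts at $k$. Thus $H_{jj}=1$ and $H_{j0}=0$. Define $b^j\in[-1,1]^{N^+}$ by $b^j_k=H_{jk}-\alpha_j$. Lemma A1 shows that $P(S)$ is the unique probability vector $y$ supported on $S^+$ that satisfies

$$b^j\cdot y=0\qquad\text{for all }j\in S.\tag{2}$$

The vectors $b^j$ do not depend on $S$.

**Proposition 1.** *Let $P$ be a positive choice model, $\pi$ any distribution of offer sets, and $P'$ a Markov chain model. The following are equivalent.*

*(a) For some $\pi'$, the pairs $(P,\pi)$ and $(P',\pi')$ are 3-equivalent.*

*(b) $P'(S)=P(S)$ whenever $\pi(S)>0$.*

*The equivalence fails with 2 in place of 3, even when both models are positive ICS models.*

To see that (b) implies (a), take $\pi'=\pi$. For the converse, use the vectors $b'^{j}$ of $P'$ to form the cubic

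$$f(y)=\sum_{j\in N}y_j\,(b'^{j}\cdot y)^2.\tag{3}$$

It is nonnegative on probability vectors. It vanishes at every $P'(S)$, because $y_j=0$ for $j\notin S$ and (2) holds for $j\in S$. By Lemma 1, it vanishes at $P(S)$ whenever $\pi(S)>0$. Since $P$ is positive, $P(S)$ then solves the equations (2) of $P'$, which gives (b). The example for two customers is in Appendix A2.

Condition (b) is exactly what a firm with perfect records could verify. The three factors in (3) have distinct roles. One customer shows, by buying $j$, that it was in stock. The second supplies a noisy evaluation of (2), and the third serves as an instrument. Because $P$ is arbitrary, the proposition also shows that the Markov chain hypothesis can be tested without offer set data.

**Corollary 1.** *Let $P$ be a positive Markov chain model, and let $\pi$ give positive probability to $N$ and to every $N\setminus\{i\}$. Then three customers identify $P(S)$ for all $S\subseteq N$ within the Markov chain class.*

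Many data sets omit no-purchases. For a positive model and $S\ne\emptyset$, define the purchase shares $\bar P_j(S)=P_j(S)/(1-P_0(S))$ for $j\in N$. One more transaction removes the need to know the market size.

**Proposition 2.** *Let $P$ be a positive choice model, $P'$ a positive Markov chain model, and $\pi$ a distribution on nonempty sets. Then $\mathbb E_\pi\bar P(S)^{\otimes4}=\mathbb E_{\pi'}\bar P'(S)^{\otimes4}$ for some distribution $\pi'$ on nonempty sets if and only if $\bar P'(S)=\bar P(S)$ whenever $\pi(S)>0$.*

### 3.3. The GCS model versus the latent class logit

We now compare the two mixture models used in the retail study of Jagabathula et al. (2024). Label the products so that the true ranking is $1\succ\dots\succ n$; the firm does not know this labeling. Write $q_j=(q_{hj})_{h\le K}$, and take products and inverses of vectors coordinatewise.

A $K$-class GCS model is *nondegenerate* if $n\ge2K-1$, all $\gamma_h>0$, all $\theta_{hj}\in(0,1)$, and the following hold.

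*Condition 1.* The families $\{\mathbf 1,q_1^{-1},\dots,q_{K-1}^{-1}\}$ and $\{\mathbf 1,q_K^{-1},\dots,q_{2K-2}^{-1}\}$ are each linearly independent, and $q_{2K-1}$ has distinct entries.

*Condition 2.* For $2K-1\le j<n$, the $K$ vectors $\mathbf 1,\ q_j^{-1},\ (q_jq_{j-1})^{-1},\dots,(q_j\cdots q_{j-K+2})^{-1}$ are linearly independent.

Each requirement is the nonvanishing of a rational function, and Vandermonde matrices show that none of these functions is identically zero. The conditions therefore hold for almost all parameters. For $K=2$, they hold whenever $\theta_{1j}\neq\theta_{2j}$ for all $j$.

**Proposition 3.** *Let $P$ be a nondegenerate $K$-class GCS model, and suppose that $\pi(S)>0$ whenever $|S|\ge n-3$. Let $P'$ be any $K$-class GCS model, with any ranking, and let $\pi'$ be arbitrary. If $(P,\pi)$ and $(P',\pi')$ are $(2K+1)$-equivalent, then the two models have the same ranking and, up to the order of the classes, the same parameters.*

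The proof, in Appendix A2, rests on one-directional cannibalization. In (1), everything ranked above a product affects its demand through only $K$ numbers: the mass of each class that has not yet bought. When the $K-1$ products just above it are in stock, these numbers are affine functions of the share vector. Their presence can be certified by $K-1$ customers, however long the ranking is.

The logit mixture behaves differently. For attraction vectors $v,w\in(0,\infty)^N$ and $\gamma\in(0,1)$, let

$$P^\gamma_j(S)=\frac{\gamma v_j}{1+\sum_{i\in S}v_i}+\frac{(1-\gamma)w_j}{1+\sum_{i\in S}w_i},\qquad j\in S.$$

**Proposition 4.** *Suppose that the ratios $v_j/w_j$ are distinct, that $\pi(S)>0$ for all $S$, and that $m\le n/6$. For every $\gamma'$ sufficiently close to $\gamma$, there is a distribution $\pi'$ such that $(P^{\gamma'},\pi')$ is $m$-equivalent to $(P^\gamma,\pi)$. Moreover, $P^{\gamma'}\neq P^\gamma$ for $\gamma'\ne\gamma$.*

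Demand is thus unidentified for almost every two-class logit model, even if both attraction vectors are known. When $\pi$ has full support, Propositions 3 and 4 both apply, so the two classes are compared on equal terms.

Without a bound on the number of classes, a common ranking no longer helps in the worst case.

**Proposition 5.** *(a) If $P$ and $P'$ are positive and the pairs $(P,\pi)$, $(P',\pi')$ are $(n+1)$-equivalent, then $\pi=\pi'$, and $P(S)=P'(S)$ whenever $\pi(S)>0$.*

*(b) For every $n$ there are two $n$-equivalent pairs, each consisting of a positive GCS model with ranking $1\succ\dots\succ n$ and a distribution of full support, whose models differ on every offer set containing product $n$.*

### 3.4. Identification with side information

Loyalty programs reveal which purchases belong to the same person. A *panel specification* consists of a distribution $\pi$ and at most $K$ classes, with weights $\gamma_h>0$ and Markov chain models $P^h$. We require that $\sum_h\gamma_hP^h$ be positive and that the average shares $\mu_h=\mathbb E_\pi P^h(S)$ be distinct. Each customer draws a class independently and keeps it. Her *history* consists of $2K-1$ further choices, each from a fresh, unobserved, independent draw from $\pi$.

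**Proposition 6.** *Suppose that two panel specifications give the same joint law to the choices and histories of three customers in a market. Then, after relabeling, they have the same class weights, and $P'^h(S)=P^h(S)$ for every class $h$ whenever $\pi(S)>0$.*

This covers logit mixtures and mixtures of ICS models with different rankings. The latter represent all CTC models (Jagabathula et al. 2024, Proposition 1). In particular, the separation in Section 3.3 concerns anonymous transactions.

Alternatively, the firm may hold records that miss some stock-outs. Suppose that every set $S$ is recorded with positive probability and that the true offer set is $S\cap U$. The set $U$ is independent of $S$ and has an unknown law $\zeta$ with $\zeta(N)>0$. Stock-outs may be arbitrarily correlated across products.

**Proposition 7.** *For Lebesgue almost every choice model $P$ and every such $\zeta$, no other pair $(P',\zeta')$ gives the same joint law to the record and the choices of two customers.*

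## 4. Data model and estimation methodology

Let $P$ be a Markov chain model. In market $t=1,\dots,T$ we observe three choices $(c_{t1},c_{t2},c_{t3})$. The unobserved set $S_t$ may depend arbitrarily on earlier markets. Given the past and $S_t$, we assume that the law of the triple is within total variation distance $\eta$ of $P(S_t)^{\otimes3}$. The parameter $\eta$ allows for misspecification and for a change of the shelf between the three visits.

**Calibration algorithm**

**Step 1.** For each $j\in N$, form $\hat M_j=\frac1T\sum_t\mathbf 1[c_{t1}=j]\,e_{c_{t2}}e_{c_{t3}}^\top$.

**Step 2.** Let $\hat b^j$ minimize $\|\hat M_jb\|_1$ over $b\in[-1,1]^{N^+}$ with $b_j-b_0=1$.

**Step 3.** To predict demand for a set $S$, let $\hat P(S)$ minimize $\sum_{j\in S}|\hat b^j\cdot y|$ over probability vectors $y$ supported on $S^+$.

Steps 2 and 3 are linear programs with $O(n)$ variables and constraints. To state the guarantee, define

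$$M_j=\frac1T\sum_tP_j(S_t)P(S_t)P(S_t)^\top,\qquad \sigma=\min_{j\in N}\ \min\{\|M_ju\|_1:\ u_j=u_0,\ \|u\|_\infty=1\}.$$

Let $g$ be the largest expected number of visits to a product by the chain started at that product. For the ICS model, $g=1$.

**Proposition 8.** *With probability at least $1-\delta$,*

$$\sigma\cdot\max_{S\subseteq N}\|\hat P(S)-P(S)\|_1\le 8g\left(2\eta+\sqrt{\frac{3n(n+1)+2\ln(1/\delta)}{T}}\right).$$

*If $P$ is positive and each of the sets $N$ and $N\setminus\{i\}$ occurs in at least a fraction $c$ of the markets, then $\sigma\ge c\,\sigma_0$, where $\sigma_0>0$ depends only on $P$.*

The estimator never reads an offer set, so errors in the training records cannot affect it. The bound also covers sets that were never stocked during training.

## 5. Conclusion

Under the conditions above, demand can be recovered without offer set data, and the number of customers who must share a shelf depends sharply on the model. It is three for the Markov chain model and at most $2K+1$ for a generic $K$-class GCS model. It is of order $n$ for a generic two-class logit, and $n+1$ in the worst case for general CTC models. The comparison establishes a precise sense in which one-directional cannibalization protects against unreliable offer sets.

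Several questions remain. We do not know whether $2K+1$ is optimal for $K\ge2$, and we give finite-sample guarantees only for the Markov chain model. Proposition 4 does not measure the width of the identified set. Our results also require stable preferences across markets, so in practice one must condition on prices and promotions. Finally, they recover demand for a given offer set; future offer sets must still be forecast.

## A1. Preliminaries

**Lemma A1.** *Let $P$ be a Markov chain model and $S\subseteq N$.*

*(i) $b^j\cdot P(S)=0$ for all $j\in S$.*

*(ii) The matrix $H_S=(H_{jk})_{j,k\in S}$ is invertible. Every probability vector $y$ supported on $S^+$ satisfies $\|y-P(S)\|_1\le2g\sum_{j\in S}|b^j\cdot y|$.*

*(iii) If $P$ is positive, then for each $j$ the vectors $P(N)$ and $P(N\setminus\{i\})$, $i\ne j$, span the hyperplane orthogonal to $b^j$.*

**Proof.** (i) The chain cannot visit $j\in S$ before it first enters $S^+$. The strong Markov property at that time gives $\alpha_j=\sum_kP_k(S)H_{jk}$.

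(ii) Let $G_{jk}=G_{jj}H_{jk}$ be the expected number of visits to $j$ from $k$. Observed only at its visits to $S^+$, the chain is again a Markov chain that is eventually absorbed at $0$. Let $\rho_j$ be its transition vector from $j\in S$, and let $\rho$ be the $S\times S$ block of its transition matrix. Then $(G_{jk})_{j,k\in S}=(I-\rho^\top)^{-1}$, so $H_S$ is invertible.

Put $u=y-P(S)$ and $z_j=\sum_{k\in S}G_{jk}u_k$. The entries of $u$ sum to zero, so (i) gives $z_j=G_{jj}\,b^j\cdot y$. Inverting the definition of $z$ gives $u=\sum_{j\in S}z_j(e_j-\rho_j)$ in the coordinates of $S$. The same holds in coordinate $0$, because both sides sum to zero. Hence $\|u\|_1\le2\sum_j|z_j|$.

(iii) By (i), $b^i$ is orthogonal to $P(N)$ and to $P(N\setminus\{k\})$ for $k\neq i$. It is not orthogonal to $P(N\setminus\{i\})$. Otherwise (ii) would give $P(N\setminus\{i\})=P(N)$, contradicting $P_i(N)>0$. Applying each $b^i$ to a linear relation shows that these $n+1$ vectors are independent. The $n$ of them whose sets contain $j$ are orthogonal to $b^j\neq0$, and so span that hyperplane. $\square$

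We also use a theorem of Gottlieb (1966). For $d\ge0$ and $m\ge1$, the square matrix recording which $d$-subsets of a $(2d+m)$-set lie in which $(d+m)$-subsets is nonsingular over $\mathbb R$.

## A2. Proofs of Technical Results

**Proof of Proposition 1 (two customers).** Take the ICS model with $n=2$, ranking $1\succ2$ and $\theta=(1/2,3/5)$. Let the products be available independently with probabilities $1/2$ and $5/9$. For $y=P(S)$,

$$\mathbb Ey_1=\tfrac14,\quad \mathbb Ey_2=\tfrac35\cdot\tfrac59\cdot\tfrac34=\tfrac14,\quad \mathbb Ey_1^2=\tfrac18,\quad \mathbb Ey_2^2=\tfrac9{25}\cdot\tfrac59\cdot\tfrac58=\tfrac18.$$

Exchanging the product labels therefore preserves all moments of degree at most two. It changes $P_1(\{1\})$ from $1/2$ to $3/5$. $\square$

**Proof of Corollary 1.** Let $(P',\pi')$ be 3-equivalent to $(P,\pi)$, with $P'$ a Markov chain model. Proposition 1 and Lemma A1(i),(iii) show that $b'^j$ is a multiple of $b^j$. Both vectors satisfy $b_j-b_0=1$, so they are equal. Lemma A1(ii) then gives $P'=P$. $\square$

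**Proof of Proposition 2.** For the "if" direction take $\pi'=\pi$. For the converse, note that $\alpha'_j=P'_j(\{j\})>0$ and set

$$r_j(y)=\frac1{\alpha'_j}\sum_{k\in N}H'_{jk}y_k,\qquad f(y)=\sum_{i,j\in N}y_iy_j\,(r_i(y)-r_j(y))^2.$$

By Lemma A1(i), $r_j(\bar P'(S))=1/(1-P'_0(S))$ for every $j\in S$. So the quartic $f$ vanishes at every $\bar P'(S)$. As in Lemma 1, it vanishes at $y=\bar P(S)$ whenever $\pi(S)>0$. By positivity, $r_j(y)$ then has a common value $r$ over $j\in S$. In the coordinates of $S$ this reads $H'_Sy=r\alpha'=rH'_SP'(S)$. Since $H'_S$ is invertible, $y=\bar P'(S)$. $\square$

**Proof of Proposition 3.** By (1) and nondegeneracy,

$$P_\ell(N\setminus\{j+1\})>P_\ell(N)\qquad\text{for }\ell>j+1.\tag{A1}$$

*Step 1: the first $2K-1$ products.* We prove the following by induction on $j\le2K-1$. The ranking of $P'$ begins with $1,\dots,j$. In addition, $P'_i(B\cup\{i\})=P_i(B\cup\{i\})$ for every $i\le j$ and every $B\subseteq[i-1]$ missing at most three elements of $[i-1]$.

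The statement is empty for $j=0$. Assume it for some $j\le2K-2$. Fix $A\subseteq[j]$ missing at most three elements. For $i\le j$, put $p_i=P_i((A\cap[i-1])\cup\{i\})>0$, which has the same value under $P'$. Define

$$\chi_A(y)=\prod_{i\in A}y_i\prod_{i\in[j]\setminus A}(p_i-y_i).$$

At both $P(S)$ and $P'(S)$, this polynomial equals $\mathbf 1[S\cap[j]=A]\prod_{i\le j}p_i$. Indeed, if $S\cap[j]=A$, the $i$th factor equals $p_i$. Otherwise, the factor of the first index at which $S$ and $A$ differ is zero.

Let $\ell$ be the product in position $j+1$ under $P'$, and let $c=P'_\ell(A\cup\{\ell\})$. The polynomial $\chi_A(y)\,y_\ell\,(y_\ell-c)^2$ has degree $j+3\le2K+1$. It vanishes at every $P'(S)$ and is nonnegative at every $P(S)$. By Lemma 1,

$$P_\ell(S)=c\qquad\text{whenever }\pi(S)>0,\ \ell\in S,\ S\cap[j]=A.$$

Taking $A=[j]$ and using (A1) forces $\ell=j+1$. For general $A$, taking $S=A\cup\{j+1,\dots,n\}$ gives $P_{j+1}(A\cup\{j+1\})=c$. This completes the induction.

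*Step 2: their parameters.* By Step 1, $P_0(A)=P'_0(A)$ for every $A\subseteq[2K-1]$ missing at most three elements. Let $I=[K-1]$ and $J=\{K,\dots,2K-2\}$. For $i\in I\cup\{0\}$ and $k\in J\cup\{0\}$, define

$$U_{ih}=\prod_{l\in I\setminus\{i\}}q_{hl},\qquad V_{kh}=\prod_{l\in J\setminus\{k\}}q_{hl}.$$

These $K\times K$ matrices are invertible by Condition 1. Consider the matrices $\Phi_0$ and $\Phi_1$ with $(i,k)$ entries $P_0([2K-2]\setminus\{i,k\})$ and $P_0([2K-1]\setminus\{i,k\})$. They factor as

$$\Phi_0=U\operatorname{diag}(\gamma)V^\top,\qquad\Phi_1=U\operatorname{diag}(\gamma q_{2K-1})V^\top.$$

They have the same factorizations with the parameters of $P'$, so $U'$, $V'$ and $\operatorname{diag}(\gamma')$ are invertible. Hence

$$\Phi_1\Phi_0^{-1}=U\operatorname{diag}(q_{2K-1})U^{-1}=U'\operatorname{diag}(q'_{2K-1})U'^{-1}.$$

The eigenvalues are distinct. After relabeling the classes of $P'$, we therefore have $q'_{2K-1}=q_{2K-1}$, and each column of $U'$ is a nonzero multiple of the same column of $U$. Transposing $\Phi_0$ and $\Phi_1$ gives the same conclusion for $V'$. The ratios $U_{0h}/U_{ih}=q_{hi}$ and $V_{0h}/V_{kh}=q_{hk}$ show that $q'_l=q_l$ for all $l\le2K-2$. Then $\Phi_0$ gives $\gamma'=\gamma$.

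*Step 3: the remaining products.* Suppose that the models agree on the positions and parameters of products $1,\dots,j$, where $2K-1\le j<n$. Put

$$s(S)=\gamma\prod_{i\in S\cap[j]}q_i\in\mathbb R^K,\qquad W=\{j-K+2,\dots,j\}.$$

If $W\subseteq S$, then both $y=P(S)$ and $y=P'(S)$ satisfy

$$1-\sum_{i=1}^{j-r}y_i=\big\langle(q_j\cdots q_{j-r+1})^{-1},\,s(S)\big\rangle,\qquad r=0,\dots,K-1.$$

By Condition 2, this system can be solved for $s(S)$. So there is an affine map $\hat s$ with $\hat s(P(S))=\hat s(P'(S))=s(S)$ whenever $W\subseteq S$.

Let $\ell$ be the product in position $j+1$ under $P'$, with propensity vector $\theta'_\ell$. The polynomial

$$y_\ell\,\big(y_\ell-\langle\theta'_\ell,\hat s(y)\rangle\big)^2\prod_{i\in W}y_i$$

has degree $K+2\le2K+1$ and vanishes at every $P'(S)$. By Lemma 1, $P_\ell(S)=\langle\theta'_\ell,s(S)\rangle$ whenever $\pi(S)>0$ and $W\cup\{\ell\}\subseteq S$. Since $s(N)=s(N\setminus\{j+1\})$, inequality (A1) forces $\ell=j+1$.

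The set $I$ is disjoint from $W\cup\{\ell\}$. So $\theta'_\ell-\theta_\ell$ is orthogonal to $s(N)$ and to $s(N\setminus\{i\})=s(N)q_i^{-1}$ for all $i\in I$. These vectors span $\mathbb R^K$ by Condition 1, and thus $\theta'_\ell=\theta_\ell$. Induction on $j$ finishes the proof. $\square$

For Proposition 4, put $\kappa=(1-\gamma)/\gamma$ and define

$$c_j(t)=tw_j-\kappa v_j,\qquad r_j(t)=\frac{v_j+tw_j}{c_j(t)}.$$

The zeros $-v_j/w_j$ of the functions $r_j$ are negative and distinct, and their poles are positive. Given disjoint pairs $(i_1,j_1),\dots,(i_d,j_d)$, a *transversal* $A$ contains one element of each pair. Its sign is $(-1)^{|A\cap\{j_1,\dots,j_d\}|}$.

**Lemma A2.** *Let $d,e\ge0$ and $J\subseteq N$ with $|J|\ge e+4d$. For each $d$-subset $A$ of $J$, let $p_A(t)$ be a polynomial of degree at most $e$. Suppose that for any $d$ disjoint pairs in $J$,*

$$\sum_{A\text{ transversal}}\operatorname{sign}(A)\,p_A\prod_{j\in A}r_j=0.\tag{A2}$$

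*Then every $p_A$ is zero.*

**Proof.** We use induction on $d$. For $d=0$, (A2) says that $p_\emptyset=0$. Let $d\ge1$ and fix $i\neq j$ in $J$. For the $(d-1)$-subsets $B$ of $J\setminus\{i,j\}$, put

$$\tilde p_B=c_ic_j\,(p_{B\cup\{i\}}r_i-p_{B\cup\{j\}}r_j).$$

These are polynomials of degree at most $e+2$, and they satisfy (A2) with $d-1$ pairs. Since $|J|-2\ge(e+2)+4(d-1)$, they vanish. Thus $p_{B\cup\{i\}}r_i=p_{B\cup\{j\}}r_j$ for all $B$ and all distinct $i,j\in J\setminus B$. At the zero of $r_j$, the function $r_i$ is finite and nonzero. Letting $j$ vary shows that $p_{B\cup\{i\}}$ has at least $|J|-d>e$ zeros, so it is zero. $\square$

**Proof of Proposition 4.** Let $x\in\{0,1\}^n$ be the indicator vector of $S$, and put $\tau(x)=\kappa(1+v\cdot x)/(1+w\cdot x)$. Then $P^\gamma(S)$ is a positive multiple of $Y(x,\tau(x))$, where

$$Y(x,t)=\big(1+t,\ x_1(v_1+tw_1),\ \dots,\ x_n(v_n+tw_n)\big).$$

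Let $f$ be homogeneous of degree $m$. Reducing $f(Y(x,t))$ by $x_j^2=x_j$ gives

$$Q_f(x,t)=\sum_{|A|\le m}p_A(t)\prod_{j\in A}x_j(v_j+tw_j),\qquad\deg p_A\le m-|A|.$$

This polynomial does not depend on $\gamma$.

*Claim: $f$ vanishes at every $P^\gamma(S)$ if and only if $Q_f=0$.* The "if" direction is clear. For the converse, suppose that $Q_f(x,\tau(x))=0$ on $\{0,1\}^n$ but $Q_f\ne0$. Let $d\le m$ be the degree of $Q_f$ in $x$, and write its part of degree $d$ as $Q^*(x,t)=\sum_{k=0}^mt^kT_k(x)$.

The polynomial $(1+w\cdot x)^mQ_f(x,\tau(x))$ has degree at most $d+m$ and vanishes on $\{0,1\}^n$. Its multilinear reduction is therefore zero. Taking the part of degree $d+m$ gives

$$\sum_{k=0}^mT_k(x)\,(\kappa v\cdot x)^k(w\cdot x)^{m-k}=0\quad\text{in }\mathbb R[x]/(x_1^2,\dots,x_n^2).\tag{A3}$$

Fix a real $t$ with all $c_j=c_j(t)\ne0$. Take any $d$ disjoint pairs and extend them to $2d+m$ disjoint pairs $(i_s,j_s)$. This is possible because $n\ge6m$. Define an algebra homomorphism $\phi$ into $\mathbb R[z_1,\dots,z_{2d+m}]/(z_1^2,\dots,z_{2d+m}^2)$ by

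$$\phi(x_{i_s})=z_s/c_{i_s},\qquad\phi(x_{j_s})=-z_s/c_{j_s},$$

with all other variables sent to zero. Then $\phi(\sum_jc_jx_j)=0$, that is, $\phi(\kappa v\cdot x)=t\,\phi(w\cdot x)$. So (A3) becomes

$$\phi(w\cdot x)^m\,\phi(Q^*(\cdot,t))=0.$$

The coefficient of $z_s$ in $\phi(w\cdot x)$ is $(t-\kappa v_{i_s}/w_{i_s})^{-1}-(t-\kappa v_{j_s}/w_{j_s})^{-1}$, which is nonzero. Rescale the $z_s$ so that these coefficients equal one. Multiplication by $\phi(w\cdot x)^m$, from degree $d$ to degree $d+m$, is then $m!$ times Gottlieb's matrix. It is injective, so $\phi(Q^*(\cdot,t))=0$.

In the original variables, the coefficient of $z_1\cdots z_d$ in $\phi(Q^*(\cdot,t))$ is the left side of (A2). Thus (A2) holds for all but finitely many $t$, and hence identically. Lemma A2 with $J=N$ and $e=m-d$ gives $Q^*=0$. This contradiction proves the claim.

By the claim, the forms of degree $m$ that vanish at all $P^\gamma(S)$ are the same for every $\gamma\in(0,1)$. By duality, the span $\mathcal V$ of the symmetric tensors $P^\gamma(S)^{\otimes m}$ does not depend on $\gamma$. The linear map

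$$L_\gamma:\mathbb R^{2^N}\to\mathcal V,\qquad L_\gamma\pi=\sum_S\pi(S)P^\gamma(S)^{\otimes m},$$

is therefore surjective for every $\gamma$, and it is continuous in $\gamma$. Set

$$\pi'=\pi+L_{\gamma'}^*(L_{\gamma'}L_{\gamma'}^*)^{-1}(L_\gamma-L_{\gamma'})\pi.$$

Then $L_{\gamma'}\pi'=L_\gamma\pi$, and summing all tensor entries shows that $\pi'$ has total mass one. As $\gamma'\to\gamma$ we have $\pi'\to\pi$, so $\pi'$ is a distribution when $\gamma'$ is close to $\gamma$. Finally, some $j$ has $v_j\neq w_j$, and $P_j^\gamma(\{j\})$ is then strictly monotone in $\gamma$. $\square$

**Proof of Proposition 5.** (a) We use downward induction on $|S|$. The monomials $\prod_{j\in S}y_j$ and $y_k\prod_{j\in S}y_j$ have degree at most $n+1$ and vanish unless the offer set contains $S$. By induction, strict supersets contribute equally under the two pairs. Hence

$$\pi(S)\prod_{j\in S}P_j(S)=\pi'(S)\prod_{j\in S}P'_j(S),$$

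and the same holds with the extra factors $P_k(S)$ and $P'_k(S)$. By positivity, either $\pi(S)=\pi'(S)=0$, or division gives $P(S)=P'(S)$ and then $\pi(S)=\pi'(S)$.

(b) Let $r=n-1$ and $\varepsilon=4^{-n}$. Under both models $P^\pm$, the set $B=C\cap[r]$ is uniform over the subsets of $[r]$. Given $B$, product $n$ is considered with probability

$$\tfrac12\pm\varepsilon\,4^{|B|}(-2)^{r-|B|}\in[\tfrac14,\tfrac34].$$

Summing over the sets $B$ disjoint from $A\subseteq[r]$ gives

$$\psi_\pm(A):=P^\pm_n(A\cup\{n\})=2^{-|A|-1}\pm\varepsilon(-1)^{|A|}.$$

The two models are positive and differ on every set containing $n$. Put $\omega(A)=\prod_{i\in A}2^{r-i}$. For a small $c>0$, define distributions of full support by

$$\pi_\pm(A\cup\{n\})=c\,\omega(A)/\psi_\pm(A),\qquad\pi_\pm(A)=2^{-r}-\pi_\pm(A\cup\{n\}).$$

We use the affine coordinates $R_i=1-\sum_{k=1}^iy_k$, $i\le r$, together with $y_n$. If $S\cap[r]=A$, then $R_i=2^{-|A\cap[i]|}$ under both models. Since $A$ is uniform under both distributions, polynomials in the $R_i$ alone have equal expectations.

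Every polynomial of degree at most $n$ is such a polynomial plus a linear combination of terms

$$y_n\,(y_n-R_r/2)^k\,R_{j_1}\cdots R_{j_d},\qquad k+d\le r.$$

Let $d_i$ be the number of indices $j_1,\dots,j_d$ that are at least $i$. The expectation of this term is

$$c(\pm\varepsilon)^k\sum_{A\subseteq[r]}\omega(A)(-1)^{k|A|}\prod_{i\in A}2^{-d_i}=c(\pm\varepsilon)^k\prod_{i=1}^r\big(1+(-1)^k2^{\,r-i-d_i}\big).$$

For even $k$, the two values agree. For odd $k$ we have $d\le r-1$. The integer $r-i-d_i$ is then nonnegative at $i=1$, nonpositive at $i=r$, and falls by at most one at each step. It is therefore zero for some $i$, and both values vanish. $\square$

**Proof of Proposition 6.** The two specifications together have at most $2K$ average share vectors. Fix a class $h$ of the first. A product of at most $2K-1$ affine functions equals one at $\mu_h$ and zero at each of these vectors that differs from $\mu_h$. Evaluate each factor at the unit vector of a different choice in a customer's history. This gives a statistic $Z$ whose conditional mean is one if her class has average share $\mu_h$, and zero otherwise.

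Since $\mathbb EZ=\gamma_h>0$, the second specification has a class with average share $\mu_h$. That class is unique and has weight $\gamma_h$. The weights sum to one, so this matches all the classes.

Let $b'^j$ be the vectors of $P'^h$. Let $c_1,c_2,c_3$ be the three choices in the market, and let $Z_2,Z_3$ be the statistics of the last two customers. The statistic

$$\sum_{j\in N}\mathbf 1[c_1=j]\,Z_2\,b'^j_{c_2}\,Z_3\,b'^j_{c_3}$$

has mean zero under the second specification, by (2). Under the first, its mean is $\gamma_h^2\,\mathbb E_\pi\sum_jP_j(S)\,(b'^j\cdot P^h(S))^2$, where $P=\sum_h\gamma_hP^h$ is positive. Hence $b'^j\cdot P^h(S)=0$ whenever $j\in S$ and $\pi(S)>0$. Lemma A1(ii) gives $P^h(S)=P'^h(S)$. $\square$

**Proof of Proposition 7.** For $S\neq\emptyset$ and $k=1,2$, define

$$W_k=-\sum_{A\subsetneq S}(-1)^{|S\setminus A|}P(A)^{\otimes k},\qquad V(S)=W_1W_1^\top-W_2.$$

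Almost every $P$ is positive and has $\operatorname{rank}V(S)\ge2$ for all $|S|\ge2$. To see the latter, fix distinct $i,j\in S$. Take $P(\{i\})=e_i$, $P(\{j\})=e_j$ and $P(A)=e_0$ otherwise. The principal minor of $V(S)$ on $\{i,j\}$ is then $(1-(-1)^{|S|})^2-1\ne0$. So this minor is a nonzero polynomial on the space of choice models.

Fix $P$ with these generic properties, and let $(P',\zeta')$ give the same law. We show by induction on $|S|$ that $P'(S)=P(S)$ and that $t'=\zeta'(S\subseteq U)$ equals $t=\zeta(S\subseteq U)>0$. The case $S=\emptyset$ is trivial.

By inclusion-exclusion, the law of $k$ choices given the record $S$ is $t(P(S)^{\otimes k}-W_k)$ plus terms determined by proper subsets of $S$. The induction hypothesis gives

$$t\,(P(S)^{\otimes k}-W_k)=t'\,(P'(S)^{\otimes k}-W_k),\qquad k=1,2.$$

Let $D$ be the common value for $k=1$. Expanding the equation for $k=2$ around $W_1$ yields

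$$(t-t')\,V(S)=D\,(P'(S)-P(S))^\top.$$

If $|S|\ge2$, comparing ranks gives $t=t'$, and the equation for $k=1$ gives $P'(S)=P(S)$. If $|S|=1$, then $V(S)=0$ and $D\neq0$, so $P'(S)=P(S)$ and then $t'=t$. The numbers $\zeta(S\subseteq U)$ determine $\zeta$, which completes the proof. $\square$

**Proof of Proposition 8.** Let $D_j$ be the maximum of $u^\top(\hat M_j-M_j)\tilde u$ over $u,\tilde u\in[-1,1]^{N^+}$. It is attained at sign vectors. Fix sign vectors $(u^j,\tilde u^j)_{j\in N}$. The variable $\sum_j\mathbf 1[c_{t1}=j]\,u^j_{c_{t2}}\tilde u^j_{c_{t3}}$ lies in $[-1,1]$. Its conditional mean is within $2\eta$ of $\sum_jP_j(S_t)(u^j\cdot P(S_t))(\tilde u^j\cdot P(S_t))$.

Apply the Azuma-Hoeffding inequality and a union bound over the $2^{2n(n+1)}$ choices of signs. With probability at least $1-\delta$,

$$D:=\sum_jD_j\le2\eta+\sqrt{\frac{3n(n+1)+2\ln(1/\delta)}{T}}.$$

The vector $b^j$ is feasible in Step 2, and $M_jb^j=0$ by Lemma A1(i). Coordinates $j$ and $0$ of $\hat b^j-b^j$ are equal. Therefore

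$$\sigma\|\hat b^j-b^j\|_\infty\le\|M_j\hat b^j\|_1\le\|\hat M_j\hat b^j\|_1+D_j\le\|\hat M_jb^j\|_1+D_j\le2D_j.$$

So $\Delta=\sum_j\|\hat b^j-b^j\|_\infty$ satisfies $\sigma\Delta\le2D$. For any $S$, optimality in Step 3 gives

$$\sum_{j\in S}|b^j\cdot\hat P(S)|\le\Delta+\sum_{j\in S}|\hat b^j\cdot P(S)|\le2\Delta.$$

Lemma A1(ii) yields $\sigma\|\hat P(S)-P(S)\|_1\le4g\sigma\Delta\le8gD$, which is the first assertion.

For the second, let $u_j=u_0$ and $\|u\|_\infty=1$. Then

$$\|M_ju\|_1\ge u^\top M_ju\ge c\sum_{|S|\ge n-1}P_j(S)\,(u\cdot P(S))^2.$$

Since $b^j_j-b^j_0=1$, the vector $u$ is not a multiple of $b^j$. The last sum is therefore positive by Lemma A1(iii). By compactness, its minimum $\sigma_0$ over $j$ and $u$ is positive. $\square$
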